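# A Short Analysis of Unsupervised Learning of Opponent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-based agent in a *repeated game* holds a finite automaton as a model of its opponent and revises it whenever a prediction fails. Carmel and Markovitch proved that their algorithm US-$L^*$ revises a model $M$ on an example $t$ in polynomial time, and returns a consistent model with at most $|M|+|t|$ states. This work gives a shorter, self-contained proof of that theorem. First, we show that the algorithm only tabulates one fixed function, so that a single count yields termination, model size and running time. Second, we show that no algorithm can improve the size bound. We then add an elementary proof of the companion theorem on best responses.

## 1 Introduction

An agent that meets the same opponent many times can profit from predicting its moves. Carmel and Markovitch [1996, 1998] proposed an agent that represents the opponent by a deterministic finite automaton (DFA), plays a best response to this *opponent model*, and repairs the model after each wrong prediction.

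The repair is the difficult step. Finding a smallest DFA that agrees with given data is NP-hard [Gold, 1978]. The $L^*$ algorithm of Angluin [1987] avoids this obstacle by questioning a teacher, but an opponent answers no questions. US-$L^*$ puts the questions to the previous model instead. The main theorem of Carmel and Markovitch [1998, Theorem 3] states that this yields a consistent and moderately larger model in polynomial time.

Their proof is the only one known to us. It divides the entries of the algorithm's table into *permanent* entries and *holes*, and checks that the holes are filled legally. One lemma bounds the first loop of the algorithm by counting the entries whose status the new example changes. Another bounds the second loop by a separate count. Agreement with the data then rests on Angluin's theorem that a closed and consistent table agrees with its automaton.

In this work we start from the observation that the status of an entry never matters. Every entry is a value of one function: the output function of the old model, corrected at a single string. This bounds the number of distinct rows of every table that can arise, in either loop, and the theorem follows with no lemmas and no cited results.

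Two ingredients are borrowed. Measuring progress by the number of distinct rows is Angluin's idea, and the original proof uses it too. The fact that a change at one string requires new states only for the prefixes of that string underlies the automaton maintenance algorithm of Carrasco and Forcada [2002]. Given our observation, one could also argue by combining their construction with the general analysis of $L^*$, recently mechanized by Mascherbauer and Aichernig [2026]. The direct proof needs neither an auxiliary automaton nor the minimality theory used in that analysis.

Section 2 sets out the framework and the algorithm. Section 3 proves the main theorem and shows that its bound is exact. Section 4, which is independent of Section 3, treats best responses. Section 5 concludes.

## 2 A framework for learning regular opponents

We fix finite input and output alphabets $\Sigma$ and $\Sigma_{out}$, the moves of the agent and of the opponent. The empty string is $\lambda$. A DFA (Moore machine) $M$ consists of a finite state set $Q$, an initial state $q_0$, a transition function $\delta:Q\times\Sigma\to Q$ and an output function $F:Q\to\Sigma_{out}$. We extend $\delta$ to strings and write $M(x)=F(\delta(q_0,x))$ and $|M|=|Q|$.

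**Definition 1** *An* example *is a pair $t=(w,o)$ of a string $w\in\Sigma^*$ and a label $o\in\Sigma_{out}$. Its length is $|t|=|w|+1$, which is also the number of prefixes of $w$. A* sample *is a finite set of examples of one machine's behavior, so it gives no string two labels. $M$ is* consistent *with a sample if $M(w)=o$ for each of its examples.*

Carmel and Markovitch do not define $|t|$. We show in Section 3.2 that their bound is false, for every algorithm, if $|t|$ is read as $|w|$.

An *observation table* $(S,E,T)$ consists of a nonempty prefix-closed set of strings $S$, a set of strings $E$ containing $\lambda$ (the *tests*), and entries $T(s,e)\in\Sigma_{out}$ for $s\in S\cup S\Sigma$ and $e\in E$. We write $row(s)=(T(s,e))_{e\in E}$ and $row(S)=\{row(s):s\in S\}$.

**Definition 2** *A table is* consistent *if $row(s_1)=row(s_2)$ implies $row(s_1\sigma)=row(s_2\sigma)$ for all $s_1,s_2\in S$ and $\sigma\in\Sigma$. It is* closed *if $row(s)\in row(S)$ for all $s\in S\Sigma$.*

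These two conditions say exactly that the rule $row(s)\xrightarrow{\sigma}row(s\sigma)$, for $s\in S$, defines a transition function on $row(S)$. The DFA $M(S,E,T)$ has these states and transitions. It starts at $row(\lambda)$ and outputs $T(s,\lambda)$ at $row(s)$.

Figure 1 gives the algorithm. We omit the marks "permanent" and "hole", which this algorithm writes but never reads. The choices in the two loops are arbitrary.

```
US-L*(D, M, t), where t = (w, o):
  if M(w) = o, return M
  S ← the prefixes of the strings in D ∪ {t};  E ← {λ}
  fill the table by Query
  while the table is not consistent:
     choose s1, s2 ∈ S, σ ∈ Σ, e ∈ E with
        row(s1) = row(s2) and T(s1σ, e) ≠ T(s2σ, e)
     add σe to E and fill the new entries by Query
  while the table is not closed:
     choose s ∈ SΣ with row(s) ∉ row(S)
     add s to S and fill the new entries by Query
  return M(S, E, T)

Query(s, e):
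  if D ∪ {t} labels se, return that label
  else if an entry (s', e') with s'e' = se is filled, return T(s', e')
  else return M(se)
```

Figure 1: The US-$L^*$ algorithm of Carmel and Markovitch.

For example, let $M$ have one state with output $0$, let $D$ label $\lambda$, $b$ and $ba$ by $0$, and let $t=(a,1)$. Initially $\lambda$ and $b$ have equal rows while $a$ and $ba$ do not, so the test $a$ is added. Now $row(\lambda)=(0,1)$, $row(a)=(1,0)$, and all other rows are $(0,0)$. The table is consistent and closed, and the new model has three states.

## 3 Revising a model of a regular opponent

### 3.1 Correctness and efficiency of US-$L^*$

**Theorem 1** [Carmel and Markovitch, 1998, Theorem 3] *Let $D\cup\{t\}$ be a sample whose strings have $k$ distinct prefixes in all, and let $M$ be a DFA consistent with $D$. Every run of US-$L^*(D,M,t)$ halts and returns a DFA that is consistent with $D\cup\{t\}$ and has at most $|M|+|t|$ states. The running time and the table size are polynomial in $k$ and $|M|$.*

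**Proof.** Write $t=(w,o)$ and $N=|M|+|t|$. If $M(w)=o$, the algorithm returns $M$ and we are done. Otherwise define

$$f(w)=o,\qquad f(x)=M(x)\ \text{ for } x\neq w.$$

Then $Query(s,e)$ always returns $f(se)$. Its first branch does so because $f$ agrees with $D\cup\{t\}$, its second by induction on the calls, and its third because there $se\ne w$.

If $s$ is not one of the $|t|$ prefixes of $w$, then $row(s)=(M(se))_{e\in E}$, which is determined by the state $\delta(q_0,s)$. Hence, whatever $S$ and $E$ are,

$$|row(S)|\le N. \tag{1}$$

Each iteration of either loop increases $|row(S)|$: a new test separates two equal rows and merges none, and a new string brings a new row. By (1), the two loops together make fewer than $N$ iterations.

The second loop creates no new pair of strings in $S$ with equal rows, so it preserves consistency. Thus the final table defines a DFA, which has at most $N$ states by (1). Since $S$ is prefix-closed, this DFA reads any $s\in S$ by passing through the rows of the prefixes of $s$. It ends at $row(s)$ and outputs $T(s,\lambda)=f(s)$. All the sample strings lie in $S$, so it is consistent with $D\cup\{t\}$.

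Finally, each iteration adds one string to $S$ or $E$, one symbol longer than a string already there. So $|S|$, $|E|$ and the lengths of their members are all less than $k+N\le 2k+|M|$. The table has at most $(1+|\Sigma|)|S||E|$ entries. Each is filled by a scan of the sample and the table and at most one run of $M$, and each loop condition is checked by $O(|S|^2|\Sigma||E|)$ comparisons. Time and table size are therefore polynomial. □

### 3.2 The size bound is exact

The following proposition shows that the bound cannot be lowered even by one. Its samples are prefix-closed, as samples drawn from games are.

**Proposition 1** *Let $\Sigma=\{a,b\}$ and $\Sigma_{out}=\{0,1,2\}$. For all $n,m\geq1$ there are $D$, $M$ and $t=(w,o)$ as in Theorem 1, with $|M|=n$ and $|w|=m$, such that every DFA consistent with $D\cup\{t\}$ has at least $n+m+1$ states.*

**Proof.** Let $M$ count the $b$'s modulo $n$, with output $1$ when the count is zero and $0$ otherwise. Let $t=(a^m,2)$. Let $D$ consist of the strings $a^i$ with $0\le i<m$ and the strings $b^ja^i$ with $1\le j\le 2n$ and $0\le i\le m$, all labeled by $M$.

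Consider the $n+m+1$ strings $a^0,\dots,a^m,b^1,\dots,b^n$. Appending $a^{m-i}$ gives the label $2$ after $a^i$, and the label $0$ or $1$ after each shorter power of $a$ and after each $b^j$. Appending $b^{n-j}$ gives the label $1$ after $b^j$, and the label $0$ after each other $b^{j'}$ with $1\le j'\le n$. A consistent DFA must therefore reach different states on all these strings. □

## 4 Inferring a best response to the model

After revising its model, the agent needs an optimal strategy against it. Let $u(q,r)$ be the agent's stage payoff for the move $r\in\Sigma$ when the opponent plays $F(q)$. Against $M$, any strategy produces an infinite sequence of moves $p$, with stage payoffs $u_0,u_1,\dots$. Its *discounted-sum* utility, for $0\le\gamma<1$, and its *limit-of-the-means* utility are

$$U^{ds}(p)=(1-\gamma)\sum_{l\ge0}\gamma^lu_l,\qquad U^{lm}(p)=\liminf_{L\to\infty}\frac1L\sum_{l<L}u_l .$$

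A *best response* is a strategy of maximal utility.

Polynomial algorithms go back to Papadimitriou and Tsitsiklis [1987] and Gilboa [1988]. Carmel and Markovitch treat $U^{lm}$ by the minimum mean cycle formula of Karp [1978], and $U^{ds}$ by the convergence of value iteration. We use the standard search over a path followed by a closed walk. A recent account is in Lu *et al.* [2026, Proposition 1], where optimality comes from the Bellman contraction. Here it comes from deleting a cycle, an idea familiar from the theory of positional strategies [Ehrenfeucht and Mycielski, 1979, Gimbert and Zielonka, 2004]. These ingredients are known; combined, they give a proof for both utilities that cites no result.

**Theorem 2** [Carmel and Markovitch, 1998, Theorem 1] *For each of $U^{ds}$ and $U^{lm}$, an $n$-state opponent DFA, started at any given state, has a best-response DFA with at most $n$ states. It can be computed with $O(n^3|\Sigma|)$ arithmetic operations and comparisons.*

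**Proof.** Take the given state as $q_0$. Call a pair of strings $(x,y)$ a *lasso* if $y\ne\lambda$, $|xy|\le n$ and $\delta(q_0,xy)=\delta(q_0,x)$. By the pigeonhole principle, every sequence of at least $n$ moves has the form $xyz$ for some lasso $(x,y)$. The sequence $xy^\omega=xyy\cdots$ is played by a DFA with $|xy|\le n$ states that ignores its input. It suffices to show that a best lasso is optimal and can be found quickly.

In the case of $U^{lm}$, put $\gamma=1$. Let $W_q(x)=\sum_{l<|x|}\gamma^lu_l$, where the $u_l$ are the payoffs of playing $x$ from state $q$. For a lasso with $q=\delta(q_0,x)$,

$$U^{lm}(xy^\omega)=\frac{W_q(y)}{|y|},\qquad U^{ds}(xy^\omega)=(1-\gamma)\left(W_{q_0}(x)+\frac{\gamma^{|x|}W_q(y)}{1-\gamma^{|y|}}\right). \tag{2}$$

To prove optimality, subtract a constant from all stage payoffs so that a best lasso has utility $0$. This shifts all utilities by that constant.

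*Case $U^{lm}$.* For a finite string $xyz$ as above, $W_{q_0}(xyz)=W_{q_0}(xz)+W_q(y)\le W_{q_0}(xz)$. By induction on length, $W_{q_0}$ never exceeds its maximum over the strings shorter than $n$. Hence $U^{lm}(p)\le0$ for every $p$.

*Case $U^{ds}$.* Let $V=\sup_pU^{ds}(p)$, so $0\le V<\infty$. For an infinite sequence $xyz$ as above, expanding the sums gives

$$U^{ds}(xyz)=(1-\gamma^{|y|})\,U^{ds}(xy^\omega)+\gamma^{|y|}\,U^{ds}(xz)\le\gamma V .$$

Hence $V\le\gamma V$, and $V=0$.

To find a best lasso, let $P_l(q,q')$ be the maximum of $W_q(x)$ over the strings $x$ of length $l$ that lead from $q$ to $q'$. It is undefined if there are none. Starting from $P_0(q,q)=0$, compute these values for $l\le n$ by

$$P_{l+1}(q,q')=\max_{r\in\Sigma}\{u(q,r)+\gamma P_l(\delta(q,r),q')\},$$

omitting undefined terms and recording a maximizing move. The expressions in (2) are nondecreasing in $W_{q_0}(x)$ and $W_q(y)$. So, for given $q$, $|x|$ and $|y|$, a best lasso consists of strings attaining $P_{|x|}(q_0,q)$ and $P_{|y|}(q,q)$. Take the best of these at most $n^3$ candidates. This uses $O(n^3|\Sigma|)$ operations in all. For rational data all numbers have polynomial length, since each $P_l$ is a sum of at most $n$ terms $\gamma^ju(q,r)$ with $j<n$. □

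## 5 Conclusions

This work analyzes US-$L^*$ through the function it tabulates, the old model corrected at one string. Each row is determined by a state of the old model or by a prefix of that string, and each iteration produces a new row. These two facts give the theorem of Carmel and Markovitch in full. They also bound the iterations of both loops together by $|M|+|t|-1$, whereas the two original lemmas give $2|M|+|t|$ in total. The analysis concerns the algorithm of that theorem. It does not address the heuristic variants that rewrite table entries during a run.

## References

[Angluin, 1987] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[Carmel and Markovitch, 1996] D. Carmel and S. Markovitch. Learning models of intelligent agents. In *Proceedings of AAAI-96*, pages 62–67, 1996.

[Carmel and Markovitch, 1998] D. Carmel and S. Markovitch. Model-based learning of interaction strategies in multi-agent systems. *Journal of Experimental and Theoretical Artificial Intelligence*, 10(3):309–332, 1998.

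[Carrasco and Forcada, 2002] R. C. Carrasco and M. L. Forcada. Incremental construction and maintenance of minimal finite-state automata. *Computational Linguistics*, 28(2):207–216, 2002.

[Ehrenfeucht and Mycielski, 1979] A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory*, 8:109–113, 1979.

[Gilboa, 1988] I. Gilboa. The complexity of computing best-response automata in repeated games. *Journal of Economic Theory*, 45:342–352, 1988.

[Gimbert and Zielonka, 2004] H. Gimbert and W. Zielonka. When can you play positionally? In *Proceedings of MFCS 2004*, pages 686–697, 2004.

[Gold, 1978] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37:302–320, 1978.

[Karp, 1978] R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23:309–311, 1978.

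[Lu *et al.*, 2026] T. Lu, H. Xiao, and Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.

[Mascherbauer and Aichernig, 2026] D. Mascherbauer and B. K. Aichernig. A verified implementation of the $L^*$-algorithm in Lean. arXiv:2611.36474, 2026.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.
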